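# Systems of HJBI inequalities and a sharp converse of the verification theorem for jump diffusion games

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study zero-sum games for a jump diffusion in $\mathbb R^k$ whose value function need not be smooth. We extend the HJBI verification theorem of Mataramvura and Øksendal from one $C^2$ function to finitely many, and we prove a converse. The converse assumes locally Lipschitz coefficients of linear growth, compact convex control sets, bounded continuous payoffs, and a barrier and a Lyapunov function for the solvency region. Then $k+1$ functions verify the lower value to any accuracy on compact sets. If the noise has unbounded variation along a $d$-plane, $d\ge1$, which the players can move only within an analytic family with $p$ parameters, then $\min(\lfloor p/d\rfloor,k-d)+1$ functions suffice. They give nearly optimal smooth feedback controls with that many memory states. Finally, we show that the number of functions cannot be lowered for any $k,d,p$.

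Key words: stochastic differential game, jump diffusion, HJBI equation, verification theorem, viscosity solution, finite memory control.

Mathematics Subject Classification (2020): 91A15, 93E20, 49L25, 60J76.

## 1 Introduction

The main theorem of Mataramvura and Øksendal [14, Theorem 3.2] solves a zero-sum jump diffusion game, provided that its Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation has a $C^2$ solution with a pointwise saddle point. The condition is sufficient but not necessary, because value functions often have kinks.

We replace the single function by $m$ functions of class $C^2$. Each has to satisfy an HJBI inequality only near the set where it is the largest. Under assumptions (A1) and (A2) below, this form of the theorem reaches the lower value, to any accuracy on compact sets. Neither ellipticity nor the Isaacs condition is needed.

Our main result determines how many functions this takes in the worst case. The number depends on a contest between the noise and the controls. In general position, $m+1$ functions agree on a set of codimension $m$. To hold the state on this set, the players must make $d$ directions of noise tangent to it. This imposes $md$ conditions, and the players have $p$ parameters with which to meet them. We prove that $m$ functions suffice as soon as $md>p$, if the directions form an analytic family. This bound depends neither on the accuracy nor on the dimension of the state.

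Section 2 describes the model and discusses earlier work. Section 3 gives the verification theorem (Theorem 3.3). The converse (Theorem 4.1) is stated in Section 4 and proved in Sections 4 and 5. In Section 6 we apply it to a portfolio game and show that the count is sharp (Theorem 6.3).

## 2 The game model

Let $\mathcal S\subset\mathcal O\subset\mathbb R^k$ be open sets, the solvency region and the state space. Let $B$ be a Brownian motion and $\tilde N$ a compensated Poisson random measure with $\sigma$-finite intensity $dt\,\nu(dz)$. The state satisfies

$$dY(t)=b(Y(t),\theta(t),\pi(t))dt+\sigma(Y(t),\theta(t),\pi(t))dB(t)+\int\gamma(Y(t^-),\theta(t),\pi(t),z)\tilde N(dt,dz).\tag{2.1}$$

The coefficients are measurable, $\gamma(y,\theta,\pi,\cdot)\in L^2(\nu)$, and $y+\gamma\in\mathcal O$ for $y\in\mathcal S$. Player 1 chooses $\theta\in K_1$ and minimizes. Player 2 chooses $\pi\in K_2$ and maximizes. Put $K=K_1\times K_2$. Points of $K_i$ may be functions of $z$, as in [14].

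Let $\tau_{\mathcal S}$ be the first exit time from $\mathcal S$. A *play* from $y\in\mathcal S$ consists of predictable controls and a solution of (2.1) with $Y(0)=y$, on a filtered space satisfying the usual conditions, for which the payoff

$$J=E\Big[\int_0^{\tau_{\mathcal S}}f(Y(t),\theta(t),\pi(t))dt+g(Y(\tau_{\mathcal S}))1_{\{\tau_{\mathcal S}<\infty\}}\Big]$$

converges absolutely. Define

$$A^{\theta,\pi}\varphi(y)=b\cdot\nabla\varphi+\tfrac12\operatorname{tr}(\sigma\sigma^TD^2\varphi)+\int\{\varphi(y+\gamma)-\varphi(y)-\nabla\varphi(y)\cdot\gamma\}\nu(dz),$$

$$L^{\theta,\pi}\varphi=A^{\theta,\pi}\varphi+f(\cdot,\theta,\pi),\qquad H\varphi=\sup_{\pi\in K_2}\inf_{\theta\in K_1}L^{\theta,\pi}\varphi .$$

We omit the superscripts in statements that hold for all controls. We often use the *maximum principle*: if $\varphi-\psi$ has a global maximum at $y$, and both functions are twice differentiable there, then $A\varphi(y)\le A\psi(y)$.

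Let $\mathcal S_n=\{y\in\mathcal S:|y|<n,\ \operatorname{dist}(y,\mathcal S^c)>1/n\}$ and $T_n=n\wedge\inf\{t:Y(t)\notin\mathcal S_n\}$. Since $Y$ is quasi-left continuous, $T_n\uparrow\tau_{\mathcal S}$, and $Y(T_n)\to Y(\tau_{\mathcal S})$ a.s. on $\{\tau_{\mathcal S}<\infty\}$. If $\varphi$ is Borel on $\mathcal O$ and $C^2$ on $\mathcal S$, and $\varphi(Y(T_n))$ is integrable, then

$$\varphi(Y(t\wedge T_n))-\int_0^{t\wedge T_n}A^{\theta(s),\pi(s)}\varphi(Y(s))ds\quad\text{is a local martingale.}\tag{2.2}$$

To see this, split $\varphi$ into a function in $C_c^2(\mathcal S)$ and a function vanishing on $\mathcal S_{n+1}$. Apply the Itô formula to the first and the compensation formula to the second.

For the converse theorem we make two assumptions.

**(A1)** $K_1,K_2$ are compact convex subsets of normed spaces. The maps $b$, $\sigma$ and $\gamma$, the last with values in $L^2(\nu)$, are locally Lipschitz on $\mathbb R^k\times K$ and bounded by $C(1+|y|)$. The functions $f,g$ are bounded and continuous.

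**(A2)** Put $\mathcal C=C_b(\mathcal O)\cap C^2(\mathcal S)$. There are nonnegative functions $\rho\in\mathcal C$ and $V\in C^2(\mathcal O)$ and a constant $C_0\ge0$ such that $\rho=0$ on $\mathcal O\setminus\mathcal S$, the sets $\{V\le n\}$ are compact, and

$$A\rho\le-1,\qquad AV\le C_0\qquad\text{on }\mathcal S.$$

Given (A1), assumption (A2) holds for finite horizon games in $\mathbb R^{k-1}$, with time $s$ as first coordinate. Take $\mathcal O=\{s>0\}$, $\mathcal S=\{0<s<T\}$, $\rho=(T-s)^+$ and $V=s+1/s+\log(1+|x|^2)$.

Under (A1) and (A2), the splitting behind (2.2) gives $E[T_n]\le\rho(y)$ and $E[V(Y(T_n))]\le V(y)+C_0\rho(y)$. By Fatou's lemma,

$$E[\tau_{\mathcal S}]\le\rho(y)\quad\text{and}\quad Y(\tau_{\mathcal S})\in\mathcal O\ \text{ a.s.}\tag{2.3}$$

**Definition 2.1** A vector $\xi\in\mathbb R^k$ is *rough* at $(y,\theta,\pi)$ if

$$\sigma^T(y,\theta,\pi)\xi\ne0\qquad\text{or}\qquad\int|\xi\cdot\gamma(y,\theta,\pi,z)|\,\nu(dz)=\infty .$$

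Let $\mathrm{Gr}(d,k)$ be the manifold of linear $d$-planes in $\mathbb R^k$. The noise is *of type $(d,p)$* if there are a real analytic manifold $\mathcal U$ of dimension at most $p$ and an analytic map $\mathsf E:\mathcal S\times\mathcal U\to\mathrm{Gr}(d,k)$ with the following property. Near each point of $\mathcal S\times K$ there is a continuous function $u=u(y,\theta,\pi)\in\mathcal U$ such that every $\xi$ not orthogonal to $\mathsf E(y,u)$ is rough at $(y,\theta,\pi)$. We put

$$m(k,d,p)=\min(\lfloor p/d\rfloor,\,k-d)+1\quad(d\ge1),\qquad m(k,0,p)=k+1.\tag{2.4}$$

**Remark 2.2** Every noise is of type $(0,0)$. Type $(d,p)$ implies type $(d,d(k-d))$, since we may take $\mathcal U=\mathrm{Gr}(d,k)$ and $\mathsf E(y,u)=u$. The same choice shows that the noise is of type $(d,d(k-d))$ whenever $\sigma$ has rank at least $d$ everywhere. In that case the coefficients need not be analytic.

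The existence of a value for degenerate diffusion games goes back to [7]. It was extended to jump diffusions in [1] and [4]. Verification theorems with less regularity than in [14] are given in [1], in terms of semijets along the trajectory, in [18], for solutions of Sobolev type, and in [5], for $C^{0,1}$ solutions and uncontrolled volatility. These give sufficient conditions. With one player, smooth functions give sharp bounds on the side of the value that does not produce a control; see [8].

Nearly optimal strategies for diffusion games are constructed in [20] and [12]. Those of [20] sample the state on a time grid which is refined as the error decreases. Those of [12] need uniform ellipticity and keep an auxiliary diffusion as memory.

Our switching rule is the hysteresis rule of hybrid stabilization; see [15] and [9]. Piecewise smooth approximate value functions appear in deterministic control in [2]. The comparison and Perron arguments of Section 4 adapt [6], [10], [11], [19] and [20], and we claim no novelty for the viscosity characterization of the value. The new results are the count (2.4) and its sharpness.

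## 3 A verification theorem with several functions

**Definition 3.1** An *$m$-mode control* for player 2 consists of sets $D_i\subset U_i\subset\mathcal S$ and Borel maps $\pi_i:\mathbb R^k\to K_2$, $1\le i\le m$. The $U_i$ are open, and the $D_i$ are closed in $\mathcal S$ and cover $\mathcal S$.

Player 2 *follows* it as follows. She starts in the least mode $i$ with $y\in D_i$. In mode $i$ she uses $\pi(t)=\pi_i(Y(t^-))$. When $Y$ leaves $U_i$ at a time $t<\tau_{\mathcal S}$, she switches to the least mode $i'$ with $Y(t)\in D_{i'}$. The control is *regular* if each $\pi_i$ is Lipschitz and each $\mathcal S\setminus U_i$ is compact.

A one-mode control is a Markov control. There are only finitely many switches on $[0,T_n]$. Otherwise the left limit of $Y$ at their accumulation time would lie in $D_i\setminus U_i$ for some $i$.

Under (A1), a regular control gives a unique strong solution of (2.1) against any predictable $\theta$, and against any regular control of player 1. Indeed, between switches the coefficients are locally Lipschitz with linear growth. The switches cannot accumulate, because $D_i$ and $\mathcal S\setminus U_i$ are a positive distance apart.

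**Definition 3.2** A *lower system* consists of Borel functions $\varphi_1,\dots,\varphi_m$ on $\mathcal O$, of class $C^2$ on $\mathcal S$, and an $m$-mode control with $D_i=\{y\in\mathcal S:\varphi_i(y)=\max_j\varphi_j(y)\}$, such that

$$L^{\theta,\pi_i(y)}\varphi_i(y)\ge0\qquad\text{for all }\theta\in K_1,\ y\in U_i .\tag{3.1}$$

It is *bounded* if all $\varphi_i\in\mathcal C$ and $\varphi_i\le g$ on $\mathcal O\setminus\mathcal S$.

**Theorem 3.3 (Verification by a system of HJBI inequalities)** *Consider a lower system, put $\Psi=\max_i\varphi_i$, and take a play from $y$ in which player 2 follows its control. Suppose that*

(i) *$\limsup_n\Psi(Y(T_n))\le g(Y(\tau_{\mathcal S}))1_{\{\tau_{\mathcal S}<\infty\}}$ a.s.,*

(ii) *the variables $\varphi_i(Y(\tau))$, for $i\le m$ and stopping times $\tau\le T_n$, $n\ge1$, are uniformly integrable.*

*Then $J\ge\Psi(y)$. Under (A1) and (A2), conditions (i) and (ii) hold for every bounded lower system.*

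Proof. Let $i(t)$ be the mode at time $t$ and put

$$X(t)=\varphi_{i(t)}(Y(t))+\int_0^tf(Y(s),\theta(s),\pi(s))ds .$$

By (2.2), on $[0,T_n]$ the process $X$ is the sum of a local martingale, the integral of $L^{\theta(s),\pi(s)}\varphi_{i(s)}(Y(s))$, and the increments caused by the switches. The integrand is nonnegative by (3.1). The increments are nonnegative, because each switch is to a largest function. By (ii), $X(\cdot\wedge T_n)$ is a submartingale. Hence

$$\Psi(y)\le E\Big[\int_0^{T_n}f\,ds+\Psi(Y(T_n))\Big].$$

Let $n\to\infty$ and use (i), (ii) and Fatou's lemma. The last statement follows from (2.3). ∎

**Remark 3.4** *Upper systems* for player 1 are defined with minima and reversed inequalities, and they bound $J$ from above. If the two bounds agree, the two controls form a saddle point. With $m=1$ and the same function for both players, this is [14, Theorem 3.2]. Our (i) and (ii) take the place of conditions (iv) and (v) there.

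## 4 The converse theorem

From now on we assume (A1) and (A2). A bounded upper semicontinuous function $v$ on $\mathcal O$ is a (viscosity) *subsolution* if $H\varphi(y)\ge0$ whenever $\varphi\in\mathcal C$ and $v-\varphi$ has a global maximum at $y\in\mathcal S$. Supersolutions and solutions are defined accordingly. By the maximum principle, the maximum of a bounded lower system is a subsolution.

Let $\Pi_m$ be the set of regular controls with at most $m$ modes, and $\Theta$ the set of predictable $K_1$-valued processes. Our main result is the following.

**Theorem 4.1 (Converse of the verification theorem)** *Assume (A1) and (A2). Let the noise be of type $(d,p)$ and put $m=m(k,d,p)$. Then the problem*

$$H\Phi=0\ \text{ in }\mathcal S,\qquad\Phi=g\ \text{ on }\mathcal O\setminus\mathcal S\tag{4.1}$$

*has a unique viscosity solution $\Phi\in C_b(\mathcal O)$, and the following hold.*

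(a) *For every compact $Q\subset\mathcal O$ and $\varepsilon>0$ there is a bounded lower system of $m$ functions with*
$$\Phi-\varepsilon\le\varphi_i\le\Phi\quad\text{on }Q,\qquad i=1,\dots,m.$$
*Its control is regular and has $C^\infty$ feedbacks. Every play from $y\in Q\cap\mathcal S$ in which player 2 follows it has $J\ge\Phi(y)-\varepsilon$.*

(b) *For all $y\in\mathcal S$ and $m'\ge m$, the function $\Phi$ is the lower value:*
$$\Phi(y)=\sup_{\pi\in\Pi_{m'}}\inf_{\theta\in\Theta}J^{\theta,\pi}(y).$$

(c) *Suppose also that $H\varphi=\inf_\theta\sup_\pi L^{\theta,\pi}\varphi$ for all $\varphi\in\mathcal C$ (the Isaacs condition). Then player 1 has a regular $m$-mode control such that $J\le\Phi(y)+\varepsilon$ in every play from $y\in Q\cap\mathcal S$ in which he follows it. The two controls form a $2\varepsilon$-saddle point.*

In this section we approximate $\Phi$ with finitely many functions. In the next we reduce their number to $m$.

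Let $\mathcal D$ consist of the sums of a constant and a function in $C_c^2(\mathcal O)$. For $\varphi\in\mathcal C$, the function $A\varphi$ is continuous on $\mathcal S\times K$. This holds because $\gamma$ is continuous in $L^2(\nu)$ and the jump integrand is bounded by $C|\gamma|^2$, locally in $y$. For $\chi\in\mathcal D$ we have

$$\|A\chi\|:=\sup_{\mathcal S\times K}|A\chi|\le C\|\chi\|_{C^2},$$

where $C$ depends on a compact set outside which $\chi$ is constant. For large $|y|$ this follows from $\nu(|\gamma|\ge|y|/2)\le4\|\gamma\|^2_{L^2(\nu)}/|y|^2$.

Put $R=V+(C_0+1)\rho$, so that $AR\le-1$ on $\mathcal S$.

**Lemma 4.2** *If $v$ is a subsolution, $w$ is a supersolution and $\delta>0$, then*

$$\sup_{\mathcal O}(v-w-\delta R)=\sup_{\mathcal O\setminus\mathcal S}(v-w-\delta R).$$

*In particular, $v\le w$ on $\mathcal O\setminus\mathcal S$ implies $v\le w$ on $\mathcal O$.*

Proof. (I) We first enlarge the class of test functions. Let $\varphi\ge v$ be continuous on $\mathcal O$, with equality at $y\in\mathcal S$, and let $\varphi$ have a second order Taylor polynomial $P$ at $y$. Given $\eta>0$, choose $\psi\in C^2(\mathcal O)$ with

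$$\varphi\le\psi\le\varphi+3\eta|\cdot-y|^2,\qquad\psi=P+2\eta|\cdot-y|^2\ \text{ near }y.$$

Truncate $\psi$ smoothly from above, at a level higher than $\sup v$. The result is a test function, so $H\varphi(y)\ge-C\eta$. Hence $H\varphi(y)\ge0$. The same applies to supersolutions.

(II) Suppose that the left side, $\mu$, exceeds the right side. Put $\tilde v=v-\delta R$ on $\mathcal O$ and $\tilde v=-\infty$ elsewhere. The superlevel sets of $\tilde v$ are compact. Extend $w$ to a bounded lower semicontinuous function on $\mathbb R^k$. Define

$$v^\lambda(x)=\max_{x'}\Big\{\tilde v(x')-\frac{|x-x'|^2}{2\lambda}\Big\},\qquad w_\lambda(y)=\min_{y'}\Big\{w(y')+\frac{|y-y'|^2}{2\lambda}\Big\},$$

$$\Xi(x,y)=v^\lambda(x)-w_\lambda(y)-\frac{|x-y|^2}{2\lambda}.$$

The function $\Xi$ is semiconvex. Its maximum $\mu_\lambda=\max\{\tilde v(x')-w(y')-|x'-y'|^2/6\lambda\}$ tends to $\mu$ as $\lambda\downarrow0$.

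A semiconvex function is twice differentiable a.e. If it has a strict maximum, the nearby maximum points of its small linear perturbations fill a set of positive measure [6, Theorem A.2, Lemma A.3 and its proof]. So we first make a maximum of $\Xi$ strict and then add a small, cut-off linear function. This gives $\omega$ with $\|\omega\|_{C^2}\le\lambda$ such that $\Xi+\omega$ has a global maximum at a point $(x,y)$ where $v^\lambda$ and $w_\lambda$ are twice differentiable.

Let $x',y'$ attain $v^\lambda(x)$ and $w_\lambda(y)$, and put $\ell=|x-x'|^2+|x-y|^2+|y-y'|^2$. Then

$$\mu_\lambda-2\lambda+\frac{\ell}{4\lambda}\le\Xi(x,y)+\frac{\ell}{4\lambda}\le\mu_{2\lambda},$$

so $\ell/\lambda\to0$. Along a subsequence, $x'$ and $y'$ converge to a maximum point of $v-w-\delta R$. This point lies in $\mathcal S$.

(III) Let $A_{x'}$ be the operator with coefficients frozen at $x'$. Up to constants, $v^\lambda(\cdot+x-x')+\delta R$ touches $v$ from above at $x'$, and $w_\lambda(\cdot+y-y')$ touches $w$ from below at $y'$. By (I) and $AR\le-1$, there is $(\theta,\pi)$ with

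$$\delta/2\le A^{\theta,\pi}_{x'}v^\lambda(x)-A^{\theta,\pi}_{y'}w_\lambda(y)+f(x',\theta,\pi)-f(y',\theta,\pi).$$

Apply the maximum principle to $\Xi+\omega$, using the operator on $\mathbb R^{2k}$ which drives both variables by the same noise. Write $\Delta b,\Delta\sigma,\Delta\gamma$ for the differences of the coefficients at $x'$ and $y'$. We get

$$A^{\theta,\pi}_{x'}v^\lambda(x)-A^{\theta,\pi}_{y'}w_\lambda(y)\le\frac{2(x-y)\cdot\Delta b+|\Delta\sigma|^2+\|\Delta\gamma\|^2_{L^2(\nu)}}{2\lambda}+C\lambda\le C\Big(\frac\ell\lambda+\lambda\Big).$$

Letting $\lambda\downarrow0$ gives a contradiction. ∎

A *lower base* is a function $\varphi_0=h-(\|Ah\|+\|f\|_\infty+1)\rho$, where $h\in\mathcal D$ and $h\le g$ on $\mathcal O$. It satisfies $L\varphi_0\ge1$ on $\mathcal S$.

A *lower family* consists of a lower base $\varphi_0$, functions $\varphi_1,\dots,\varphi_N\in\mathcal C$ and points $\bar\pi_0,\dots,\bar\pi_N\in K_2$ with the following property. Put $\Psi=\max_{0\le j\le N}\varphi_j$. Then for some $\delta\in(0,1]$ and all $j\ge1$,

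$$F_j:=\{\varphi_j\ge\Psi-\delta\}\text{ is a compact subset of }\mathcal S,\qquad L^{\theta,\bar\pi_j}\varphi_j\ge\delta\text{ on }F_j\text{ for all }\theta.\tag{4.2}$$

An *upper family* has a base $\psi_0=\bar h+(\|A\bar h\|+\|f\|_\infty+1)\rho$, with $\bar h\in\mathcal D$ and $\bar h\ge g$, and further members $\psi_j\in\mathcal C$. We put $\bar\Psi=\min_j\psi_j$. For $j\ge1$ we require that $\{\psi_j\le\bar\Psi+\delta\}$ is a compact subset of $\mathcal S$ on which $H\psi_j\le-\delta$.

Every $\Psi$ is a subsolution and every $\bar\Psi$ is a supersolution. Hence $\Psi\le\bar\Psi$ by Lemma 4.2.

**Lemma 4.3** *Problem (4.1) has a unique solution $\Phi\in C_b(\mathcal O)$. For every compact $Q\subset\mathcal O$ and $\varepsilon>0$ there are families with $\Phi-\varepsilon\le\Psi\le\Phi\le\bar\Psi\le\Phi+\varepsilon$ on $Q$.*

Proof. (I) Fix a lower base, and let $w$ be the supremum of $\Psi$ over the families with this base. It is bounded and lower semicontinuous, and $w=h$ off $\mathcal S$. The union of two such families is again one. So any continuous function which is less than $w$ on a compact set is less than some $\Psi$ there.

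We claim that $w$ is a supersolution. If not, there are $\varphi\in\mathcal C$, $y_0\in\mathcal S$ and $\pi\in K_2$ with

$$\varphi\le w,\qquad\varphi(y_0)=w(y_0),\qquad\min_\theta L^{\theta,\pi}\varphi(y_0)>0.$$

Take $\kappa\in V+\mathcal D$ which vanishes at $y_0$ and is positive elsewhere. Put $a=\inf\varphi_0-1$. Let $\Gamma$ be smooth, nondecreasing and bounded below, with $\Gamma(t)\ge t$ and with equality for $t\ge a$.

For small $\eta>0$ the function $\psi=\Gamma(\varphi-\eta\kappa)\in\mathcal C$ has the three properties of $\varphi$ above. Moreover, $\psi<w$ off $y_0$, and $\psi\le a$ off a compact subset of $\mathcal O$. Hence there are a closed ball $B_0\subset\mathcal S$ around $y_0$, a number $\delta>0$ and a family such that

$$\min_\theta L^{\theta,\pi}\psi\ge\delta\ \text{ on }B_0,\qquad\Psi\ge\psi+3\delta\ \text{ off }B_0.$$

Adding $(\psi+\delta,\pi)$ to this family preserves (4.2), with a smaller constant if necessary. The new maximum exceeds $w$ at $y_0$, a contradiction.

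Now reverse the inequalities and use the continuity of $H\psi$. The same argument shows that the infimum $v$ of $\bar\Psi$ over the families with a fixed upper base is a subsolution.

(II) Let $\varepsilon<1$, and choose $\delta>0$ with $\delta R\le\varepsilon$ on $Q$. Choose $h\le g\le\bar h$ in $\mathcal D$, bounded by $\|g\|_\infty+1$, with $\bar h-h\le\varepsilon$ on the compact set $\{\delta V\le2\|g\|_\infty+2\}$. Lemma 4.2 gives $v-w\le2\varepsilon$ on $Q$. By compactness, some pair of families has $\bar\Psi-\Psi<3\varepsilon$ on $Q$.

Thus $\Phi:=\sup\Psi=\inf\bar\Psi$, taken over all bases and families, is bounded and continuous. It equals $g$ off $\mathcal S$ and has the stated approximations.

(III) Let $\Phi-\varphi$ have a global maximum at $y_0\in\mathcal S$. Take $\kappa\in\mathcal D$ which vanishes at $y_0$ and is positive elsewhere, and lower families with $\Psi_n(y_0)\to\Phi(y_0)$. For $\eta>0$ and large $n$, the function $\Psi_n-\varphi-\eta\kappa$ has a global maximum point $y_n$, and $y_n\to y_0$. Hence $H(\varphi+\eta\kappa)(y_0)\ge0$, and so $H\varphi(y_0)\ge0$. The supersolution property follows in the same way from upper families. Uniqueness follows from Lemma 4.2. ∎

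## 5 Reducing the number of functions

Call a set $Z\subset\mathcal S$ *thin* if $Z\times K$ is covered by countably many compact sets $\Sigma_n\subset\mathcal S\times K$ of the following kind. There is $F_n\in C_c^\infty(\mathcal S)$ such that, at every point $(y,\theta,\pi)$ of $\Sigma_n$, we have $F_n(y)=0$ and $\nabla F_n(y)$ is rough.

The next lemma uses the smoothing of $|x|$ familiar from Tanaka's formula.

**Lemma 5.1** *Let $Z$ be compact and thin, and let $\eta,M>0$. There is $\zeta\in\mathcal D$ with*

$$0\le\zeta\le\eta,\qquad A\zeta\ge-\eta\ \text{ on }\mathcal S,\qquad A\zeta>M\ \text{ on }Z .$$

Proof. For $0<\beta\le1$ put $\zeta_{n,\beta}=(F_n^2+\beta^2)^{1/2}$. This is a convex, 1-Lipschitz function of $F_n$. So the maximum principle gives $A\zeta_{n,\beta}\ge-\|AF_n\|$. On $\Sigma_n$,

$$A\zeta_{n,\beta}=\frac{|\sigma^T\nabla F_n|^2}{2\beta}+\int\big\{(F_n(y+\gamma)^2+\beta^2)^{1/2}-\beta\big\}\nu(dz).$$

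This increases to $+\infty$ as $\beta\downarrow0$, because $\nabla F_n(y)$ is rough and $|F_n(y+\gamma)|\ge|\nabla F_n(y)\cdot\gamma|-C|\gamma|^2$. By Dini's theorem the divergence is uniform on $\Sigma_n$.

Choose $\eta_n>0$ with $\sum_n\eta_n(1+\|F_n\|_\infty+\|AF_n\|)\le\eta$. Then choose $\beta_n$ with $\eta_nA\zeta_{n,\beta_n}>M+\eta$ on $\Sigma_n$. The open sets where these inequalities hold cover $Z\times K$. Let $\zeta$ be the sum of $\eta_n\zeta_{n,\beta_n}$ over a finite subcover. ∎

The following lemma is the source of the number $p/d$. Its proof counts the free functions in a first order system, in the manner of Cartan; see [3].

**Lemma 5.2** *Let the noise be of type $(d,p)$ with $d\ge1$. Let $md>p$ and $D\ge2k^2$. Then for almost every polynomial map $h:\mathbb R^k\to\mathbb R^m$ of degree at most $D$, the set $\mathcal S\cap\{h=0\}$ is thin.*

Proof. We use the following standard fact.

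(S) Let $\Gamma$ be an analytic function and $P$ an analytic map on an analytic manifold $\mathcal X$. Then $\{\Gamma=0\}$ is a countable union of connected analytic submanifolds, each mapped by $P$ submersively onto a submanifold. If $\mathcal X$ is connected and $\Gamma\not\equiv0$, they have dimension less than $\dim\mathcal X$.

It follows by induction on the dimension, in local coordinates. If $\Gamma\not\equiv0$, its zeros lie in the hypersurfaces $\{\partial^\alpha\Gamma=0,\ \nabla\partial^\alpha\Gamma\neq0\}$. If $\Gamma\equiv0$, use the rank theorem where $P$ has maximal rank. The remaining points are the zeros of a nonzero sum of squares of minors.

Say that a submanifold $\mathcal M\subset\mathcal S$ *carries the noise* if for each $y\in\mathcal M$ there is $u$ with $\mathsf E(y,u)\subset T_y\mathcal M$. In (I) and (II) we show that, for almost every $h$, no such submanifold lies in $\{h=0\}$. Fix its dimension $n$, where $d\le n\le k$.

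(I) Apply (S) to the set

$$\{(y,u,T)\in\mathcal S\times\mathcal U\times\mathrm{Gr}(n,k):\mathsf E(y,u)\subset T\}$$

and the projection to $(y,T)$. Let $\mathcal R$ be one of the countably many image manifolds. Take $(y_0,T_0)\in\mathcal R$ and a point $(y_0,u_0,T_0)$ above it.

Choose affine coordinates $y=(s,x)\in\mathbb R^n\times\mathbb R^{k-n}$ in which $T_0$ is the $s$-space and $\mathsf E(y_0,u_0)$ is spanned by the first $d$ coordinate vectors. Planes near $T_0$ are graphs of matrices $P=(P_1,\dots,P_n)$ with columns in $\mathbb R^{k-n}$. Extend those $d$ vectors to a smooth local basis $(e_l^s,e_l^x)$ of $\mathsf E(y,u)$. Then $\mathsf E\subset T$ reads

$$Pe_l^s(y,u)=e_l^x(y,u),\qquad l=1,\dots,d.$$

Take a tangent vector of $\mathcal R$ at $(y_0,T_0)$ with $\dot y=0$, and lift it through the submersion. Differentiation gives $\dot P_l=\partial_ue_l^x\,\dot u$ for $l\le d$. So $(\dot P_1,\dots,\dot P_d)$ lies in a fixed space of dimension at most $p$.

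Let $W_l$ be the space of values of $\dot P_l$ on those tangent vectors whose other components all vanish. Then $W_1\times\dots\times W_d$ lies in that fixed space. Hence one factor, say $W_1$, has dimension at most $p/d$, and so at most $m-1$.

Split $x=(x',x'')$ with $x'\in W_1$ and $x''\in W_1^\perp$. Forgetting the coordinate $P_1''$ is an immersion of $\mathcal R$ at $(y_0,T_0)$. So near this point $P_1''$ is a smooth function $G$ of the other coordinates on $\mathcal R$. We may take $G$ to be defined everywhere.

Cover all the manifolds $\mathcal R$ by countably many compact pieces on which such a representation holds. If $\mathcal M$ carries the noise, Baire's theorem gives an open part of $\mathcal M$ on which $(y,T_y\mathcal M)$ stays in one piece. There $\mathcal M$ is locally a graph $x=x(s)$ with

$$\partial_1x''=G(s,x,\partial_1x',\partial_2x,\dots,\partial_nx).\tag{5.1}$$

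(II) Fix one of these countably many equations. Differentiate (5.1) and use induction on the number of derivatives in $s_1$. This shows that the Taylor polynomial of $x$ of degree $D$ at a point $s^*$ is a smooth function of the following data:

- the point $s^*$;
- the Taylor polynomial of $x'$ of degree $D$;
- the Taylor polynomial of degree $D$ of the restriction of $x''$ to $\{s_1=s_1^*\}$.

Since $D\ge2k^2$, the number of these parameters is at most

$$n+(m-1)\binom{D+n}{n}+k\binom{D+n-1}{n-1}<m\binom{D+n}{n}.\tag{5.2}$$

For given parameters, require that $h(s,x(s))$ vanish at $s^*$ together with all derivatives of order at most $D$. This puts $m\binom{D+n}n$ linear conditions on $h$. They are independent, as polynomials in $s$ alone show.

The pairs (parameters, $h$) satisfying these conditions therefore form a manifold. By (5.2), its dimension is smaller than that of the space of all $h$. So its projection to that space is a null set. Hence for almost every $h$, no submanifold of $\{h=0\}$ carries the noise.

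(III) Fix such an $h$. By (S), the set $\{(y,u)\in\mathcal S\times\mathcal U:h(y)=0\}$ is a countable union of connected analytic manifolds $\mathcal X$. Each projects submersively onto a manifold $\mathcal M\subset\{h=0\}$.

The condition $\mathsf E(y,u)\subset T_y\mathcal M$ is an analytic equation on $\mathcal X$. It does not hold identically, because $\mathcal M$ does not carry the noise. By (S), the points where it holds form countably many manifolds of the same kind and of lower dimension. We repeat the argument on these. The process ends after finitely many rounds.

At any other point $(y,u)\in\mathcal X$, choose $F\in C_c^\infty(\mathcal S)$ which vanishes on $\mathcal M$ near $y$ and has $\nabla F(y)\not\perp\mathsf E(y,u)$. Then $F=0$ and $\nabla F\not\perp\mathsf E$ on a compact neighbourhood of $(y,u)$ in $\mathcal X$. Countably many such compact sets cover $\{(y,u):h(y)=0\}$.

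Finally, $\mathcal S\times K$ is a countable union of compact sets on which $u(y,\theta,\pi)$ can be chosen continuous. Taking preimages gives the sets $\Sigma_n$. ∎

We also need a colouring argument of the kind used in dimension theory; compare [17].

**Lemma 5.3** *Let $E_0,\dots,E_N$ be closed subsets of a metric space, with no point in more than $m$ of them. Then $E_j=\bigcup_{i=1}^mE_{j,i}$, where the $E_{j,i}$ are closed and, for each $i$, the sets $E_{0,i},\dots,E_{N,i}$ are disjoint.*

Proof. The case $m=1$ is trivial. For $m>1$, no point lies in more than $m-1$ of the sets $E_j'=E_j\cap\bigcup_{l<j}E_l$. Split these by induction into sets $E'_{j,i}$, $i<m$. Choose open sets $G_{j,i}\supset E'_{j,i}$ whose closures are disjoint for each fixed $i$. Put

$$E_{j,i}=E_j\cap\overline{G_{j,i}}\quad(i<m),\qquad E_{j,m}=E_j\setminus\bigcup_{i<m}G_{j,i}.$$

The sets $E_{j,m}$ are disjoint, since $E_{j,m}\subset E_j\setminus\bigcup_{l<j}E_l$. ∎

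The last tool is the usual regularized maximum

$$M_\beta(t)=E\big[\max_j(t_j+\xi_j)\big].$$

Here the $\xi_j$ are independent, with a smooth even density supported in $[-\beta/4,\beta/4]$. The function $M_\beta$ is smooth and convex, and $\max_jt_j\le M_\beta(t)\le\max_jt_j+\beta/4$.

Its partial derivatives $\lambda_j$ are nonnegative and sum to one, and $\lambda_j=0$ if $t_j\le\max_lt_l-\beta/2$. If $t_j$ exceeds all other entries by at least $\beta/2$, then $M_\beta(t)=t_j$. By convexity and the maximum principle,

$$LM_\beta(\varphi_0,\dots,\varphi_N)\ge\sum_j\lambda_jL\varphi_j .\tag{5.3}$$

**Proof of Theorem 4.1.** Existence and uniqueness of $\Phi$ are given by Lemma 4.3. Take a lower family with $\Psi\ge\Phi-\varepsilon/2$ on $Q$, and let $\delta$ and $F_j$ be as in (4.2). Fix $0<\eta<\min(\delta/8,\varepsilon/6)$. Let $Q_1\subset\mathcal S$ be compact, with all $F_j$ in its interior.

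(I) *General position.* Take $\chi\in C_c^\infty(\mathcal S)$ with $\chi=1$ on $Q_1$. Put $\tilde\varphi_j=\chi q_j+(1-\chi)\varphi_j$. Here the $q_j$ are polynomials, so close to $\varphi_j$ in $C^2$ on the support of $\chi$ that

$$|\tilde\varphi_j-\varphi_j|\le\eta,\qquad\|A(\tilde\varphi_j-\varphi_j)\|\le\eta.$$

We may choose them so that, for any $m+1$ distinct indices, the map $h=(q_{j_1}-q_{j_0},\dots,q_{j_m}-q_{j_0})$ has a thin zero set in $\mathcal S$. For $d\ge1$ this follows from Lemma 5.2 and Remark 2.2, since $md>\min(p,d(k-d))$. For $d=0$ we have $m=k+1$. Then $h(\mathbb R^k)$ is a null set in $\mathbb R^m$, so the zero set is empty for almost all constant terms.

Put $\tilde\Psi=\max_j\tilde\varphi_j$. If $j\ge1$ and $\tilde\varphi_j(y)\ge\tilde\Psi(y)-\delta/2$, then $y\in F_j$. Hence, for all $j\ge0$ and all $\theta$,

$$L^{\theta,\bar\pi_j}\tilde\varphi_j\ge\delta-\eta\quad\text{on }\mathcal S\cap\{\tilde\varphi_j\ge\tilde\Psi-\delta/2\}.\tag{5.4}$$

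Let $E_j=\{\tilde\varphi_j=\tilde\Psi\}$. The set $Z$ of points lying in more than $m$ of the $E_j$ is compact and thin, and it lies in the interior of $Q_1$.

Apply Lemma 5.1 with $M=1+\max_j\sup_{Q_1\times K}|L\tilde\varphi_j|$. We get $\zeta$ and an open set $\mathcal N$, with $Z\subset\mathcal N\subset Q_1$, on which $A\zeta>M$ for all controls.

(II) *Gluing.* Apply Lemma 5.3 to the sets $E_j\setminus\mathcal N$ in the space $\mathcal O$. For $j\ge1$ the resulting sets $E_{j,i}$ are compact in $\mathcal S$. So there are smooth functions $0\le\chi_{j,i}\le1$, equal to $1$ on $E_{j,i}$, whose supports are disjoint for each fixed $i$. We take $\chi_{j,i}\in C_c^\infty(\mathcal S)$ for $j\ge1$, and $1-\chi_{0,i}\in C_c^\infty(\mathcal S)$.

Only now choose $\beta\in(0,\eta]$ such that $\beta\|A\chi_{j,i}\|\le\eta$ for all $j,i$. Define

$$\varphi_{j,i}=\tilde\varphi_j-\beta(1-\chi_{j,i}),\qquad\hat\varphi_i=M_\beta(\varphi_{0,i},\dots,\varphi_{N,i}),\qquad G_{j,i}=\{\varphi_{j,i}>\tilde\Psi-\beta/2\}.$$

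On $G_{j,i}$ we have $\chi_{j,i}>1/2$. So $\varphi_{l,i}\le\tilde\Psi-\beta$ there for all $l\ne j$, and $\hat\varphi_i=\varphi_{j,i}$ with weight $\lambda_j=1$. Outside $\bigcup_jG_{j,i}$ we have $\hat\varphi_i\le\tilde\Psi-\beta/4$. Therefore

$$\tilde\Psi-\beta\le\hat\varphi_i\le\tilde\Psi\ \text{ on }\mathcal O,\qquad\hat\varphi_i=\tilde\Psi\ \text{ on }E_{j,i}.$$

In particular $\max_i\hat\varphi_i=\tilde\Psi$ off $\mathcal N$. It follows that the subset $D_i$ of $\mathcal S$ where $\hat\varphi_i$ is largest lies in the open set

$$U_i=\mathcal N\cup\bigcup_j(G_{j,i}\cap\mathcal S).$$

The set $\mathcal S\setminus U_i$ is compact, because $G_{0,i}$ contains all points outside a compact subset of $\mathcal S$.

(III) *The lower system.* Let $\omega:[0,1]\to[0,1]$ be smooth, with $\omega(0)=0$ and $\omega=1$ on $[1/2,1]$. Put

$$\varphi_i^*=\hat\varphi_i+\zeta-\eta,\qquad\pi_i=\bar\pi_0+\sum_{j\ge1}\omega(\chi_{j,i})(\bar\pi_j-\bar\pi_0),\qquad i=1,\dots,m.$$

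Each $\pi_i$ is smooth and Lipschitz, takes values in the convex set $K_2$, and equals $\bar\pi_j$ on $G_{j,i}$. By (5.3) and (5.4),

$$L^{\theta,\bar\pi_j}\varphi_i^*\ge\delta-3\eta>0\quad\text{on }G_{j,i}\cap\mathcal S .$$

On $\mathcal N$, (5.3) gives $L\varphi_i^*\ge-(M-1)-\eta+M>0$ for all controls. So (3.1) holds.

Off $\mathcal S$ we have $\varphi_i^*\le\tilde\Psi\le g$. Thus we have a bounded lower system with a regular control. It satisfies $\varphi_i^*\ge\Psi-3\eta\ge\Phi-\varepsilon$ on $Q$, and $\varphi_i^*\le\Phi$ by Lemma 4.2. Together with Theorem 3.3, this proves (a).

(IV) *The value.* Part (a) gives "$\le$" in (b). For the reverse inequality, fix any regular control $(\pi_i)$ and an upper family $(\psi_j)$ with constant $\delta$.

At a state $y$, with player 2 in mode $i$, player 1 picks $j$ with $\psi_j(y)=\bar\Psi(y)$. He then picks $\theta$, from a fixed finite and sufficiently dense subset of $K_1$, with $L^{\theta,\pi_i(y)}\psi_j(y)\le-\delta/2$. There is $r>0$, independent of these choices, such that

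$$L^{\theta,\pi_i(y')}\psi_j(y')\le0\qquad\text{for }y'\in\mathcal S,\ |y'-y|\le r.$$

For $j\ge1$ this follows from uniform continuity on a compact set. For $j=0$ it holds everywhere in $\mathcal S$.

Player 1 renews his choice whenever $Y$ has moved a distance $r$ or player 2 switches. These times do not accumulate, so this defines some $\theta\in\Theta$. Each renewal is to a smallest $\psi_j$. The proof of Theorem 3.3, with reversed inequalities, gives $J\le\bar\Psi(y)$. Now (b) follows from Lemma 4.3.

Finally, interchange the players and change the signs of $f$ and $g$. Under the Isaacs condition the new problem (4.1) has the solution $-\Phi$. Applying (a) to it gives (c). ∎

## 6 Examples

**Example 6.1** Consider a version of the market in [14, Section 2] with $l$ stocks, a factor process $X$ in $\mathbb R^n$ and a $d$-dimensional Brownian motion. The trader controls her wealth $Y_1$, and the market controls the density process $Y_2$:

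$$dX=\mu(X)dt+\Sigma(X)dB,$$

$$dY_1=Y_1(t^-)\Big[\pi\cdot\alpha(X)dt+\pi^T\beta(X)dB+\int\pi\cdot\gamma_0(z)\tilde N(dt,dz)\Big],$$

$$dY_2=-Y_2(t^-)\Big[\theta_0\cdot dB+\int\theta_1(z)\tilde N(dt,dz)\Big].$$

Let $\mu,\alpha$ be bounded and Lipschitz, let $\Sigma,\beta$ be bounded and analytic, let $\Sigma$ have rank $d$, and let $\gamma_0\in L^2(\nu)$. Take compact convex control sets, a finite horizon and a bounded continuous terminal payoff.

The columns of the diffusion matrix span a $d$-plane which depends analytically on the state and on $(\pi,\theta_0)$. So the noise is of type $(d,l+d)$. By Theorem 4.1, two functions suffice if $l<d$, and three if $l=d$. For $l<d$ the trader therefore comes within any $\varepsilon$ of the lower value with two smooth portfolio rules and one bit of memory, however many factors there are.

**Example 6.2** We now show that (2.4) is sharp. Suppose that $r=m(k,d,p)-1\ge1$. Then $r+d\le k$ and $rd\le p$. Write $y=(x,z,y')\in\mathbb R^r\times\mathbb R^d\times\mathbb R^{k-r-d}$.

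Let $v_0,\dots,v_r\in\mathbb R^r$ be unit vectors with $v_i\cdot v_j=-1/r$ for $i\ne j$. Their convex hull $K_2$ is a simplex with inradius $1/r$. Hence

$$W(x):=\max_jv_j\cdot x\ge|x|/r .$$

If $\pi=\sum a_jv_j\in K_2$, call an index with the largest barycentric weight $a_j$ the *label* of $\pi$. We have $\pi\cdot v_j=(1+1/r)a_j-1/r$ and $1-|\pi|^2=(1+1/r)(1-\sum a_j^2)$. Since $\sum a_j^2\le\max_j a_j$, it follows that

$$\pi\cdot v_j\le1-|\pi|^2-1/r\qquad\text{if }j\text{ is not the label of }\pi.\tag{6.1}$$

Let $\mathcal S$ be the open unit ball. Let $\mathcal O$ be its union with the open unit ball around a point $y_\dagger$, where $|y_\dagger|=3$. Put $\alpha(y)=(1-|y|^2)^+$.

Player 1 chooses $\theta_0\in\mathbb R^r$ with $|\theta_0|\le2$, and a skew-symmetric matrix $\Lambda$ on $\mathbb R^{r+d}$ with operator norm at most $4$. The state jumps to $y_\dagger$ at rate one. Before the jump, $y'$ is constant and

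$$d(x,z)=\alpha(Y)\big[(\pi-\theta_0,0)\,dt+e^\Lambda(0,dB)\big],$$

where $B$ is $d$-dimensional. Take $g=0$, and let $f$ be bounded and continuous with

$$f=\tfrac12\alpha(y)(|\theta_0|^2-1)+W(x)\quad\text{on }\mathcal S.$$

Then (A1) holds. So does (A2), with $\rho=1_{\mathcal S}$ and with $V$ equal to $-\log\alpha$ on $\mathcal S$ and to its translate on the other ball. The plane $\mathsf E=e^\Lambda(\{0\}\times\mathbb R^d)$ ranges over all of $\mathrm{Gr}(d,r+d)$, which has dimension $rd$. So the noise is of type $(d,p)$. We have

$$L^{\theta,\pi}\varphi=\alpha\big[(\pi-\theta_0)\cdot\nabla_x\varphi+\tfrac12(|\theta_0|^2-1)\big]+\tfrac12\alpha^2\operatorname{tr}_{\mathsf E}D^2\varphi+\varphi(y_\dagger)-\varphi+W.\tag{6.2}$$

The controls are separated, so the Isaacs condition holds.

(I) We claim that $\Phi=W1_{\mathcal S}$. If $\varphi$ touches this function from above, then $\nabla_x\varphi=v_j$ for some $j$, and $D^2\varphi\ge0$. With $\pi=v_j$, the bracket in (6.2) is $\frac12|\theta_0-v_j|^2\ge0$.

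If $\varphi$ touches from below, then $\nabla_x\varphi\in K_2$ and $D_z^2\varphi\le0$. Take $\Lambda=0$ and $\theta_0=\nabla_x\varphi$. The bracket is then $-\frac12|\pi-\theta_0|^2-\frac12(1-|\pi|^2)\le0$. This proves the claim.

(II) Put

$$Q=\{|x|\le\tfrac12,\ |z|\le\tfrac12,\ y'=0\},\qquad\varepsilon=\frac1{400(d+1)r^2}.$$

Suppose that a bounded lower system of at most $r$ functions has $\Psi=\max_i\varphi_i\ge W-\varepsilon$ on $Q$. By Lemma 4.2, $\Psi\le W$ on $\mathcal S$.

We work in the slice $y'=0$. Choose $\beta\in(0,\varepsilon]$ so small that $Q\cap\{\varphi_i\ge\Psi-\beta/2\}\subset U_i$ for all $i$. Let $\varphi$ be the regularized maximum $M_\beta$ of the $\varphi_i$. Then $|\varphi-W|\le\varepsilon$ on $Q$. Define

$$F=\varphi-64\varepsilon|z|^2+C\big((|z|-\tfrac14)^+\big)^3.$$

Where $|x|=1/2$ we have $F\ge1/(2r)-17\varepsilon>3\varepsilon$. So for large $C$ we have $F>3\varepsilon$ on the whole boundary of $Q$.

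We claim that $F$ has a critical point $y^*\in Q$ at which $D^2F\le0$ on some $d$-plane $\mathsf E$. For $d=0$, take a minimum point. For $d\ge1$ we use a linking argument; compare [13]. We have

$$F\le-3\varepsilon\text{ on }\{x=0,|z|=\tfrac14\},\qquad F\le\varepsilon\text{ on }\{x=0,|z|\le\tfrac14\},\qquad F\ge-\varepsilon\text{ on }Q\cap\{z=0\}.$$

Approximate $F$ in $C^2(Q)$ by smooth Morse functions. Let $X^-\subset X^+$ be the sublevel sets in $Q$ of such a function, at regular values close to $-2\varepsilon$ and $2\varepsilon$. They are compact and lie in the interior of $Q$.

The sphere $\{x=0,|z|=\frac14\}$ lies in $X^-$, and $X^-$ misses $\{z=0\}$. The map $z/|z|$ therefore shows that this sphere is nonzero in the reduced homology of $X^-$. It bounds a disc in $X^+$. Hence $H_d(X^+,X^-)\neq0$.

Up to homotopy, $X^+$ arises from $X^-$ by attaching one cell for each critical point between the two levels, of dimension equal to its index [16, §3]. So there is a critical point of index $d$. Passing to the limit along a subsequence proves the claim.

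(III) Let $\lambda_i$ be the weights of $M_\beta$ at $y^*$. The function $M_\beta$ and the last term of $F$ are convex. Hence, at $y^*$,

$$\sum_i\lambda_i\nabla_x\varphi_i=0,\qquad\sum_i\lambda_i\operatorname{tr}_{\mathsf E}D^2\varphi_i\le\operatorname{tr}_{\mathsf E}D^2\varphi\le128\varepsilon d.\tag{6.3}$$

If $\lambda_i>0$, then $y^*\in U_i$ and $W-\varphi_i\le2\varepsilon$ at $y^*$.

There are at most $r$ points $\pi_i(y^*)$, so some $j\in\{0,\dots,r\}$ is not among their labels. In (3.1) for mode $i$, use the plane $\mathsf E$ and $\theta_0=\pi_i(y^*)+tv_j$, with $t=1/(2r)$. By (6.1), the bracket in (6.2) is at most

$$-tv_j\cdot\nabla_x\varphi_i+(t-\tfrac12)(1-|\pi_i|^2)-\frac tr+\frac{t^2}2\le-tv_j\cdot\nabla_x\varphi_i-\frac3{8r^2}.$$

Sum the inequalities (3.1) with the weights $\lambda_i$. Using (6.3), $\varphi_i(y_\dagger)\le0$ and $\frac12\le\alpha\le1$ on $Q$, we get

$$0\le-\frac3{16r^2}+(64d+2)\varepsilon .$$

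The right side is negative, a contradiction. We have proved the following.

**Theorem 6.3** *Let $0\le d\le k$ and $p\ge0$, and suppose that $r=m(k,d,p)-1\ge1$. There is a game in $\mathbb R^k$ which satisfies (A1), (A2) and the Isaacs condition and has noise of type $(d,p)$, and there is a compact set $Q\subset\mathcal S$, such that every bounded lower system of at most $r$ functions has*

$$\max_Q\big(\Phi-\max_i\varphi_i\big)>\frac1{400(d+1)r^2}.$$

*Hence $m(k,d,p)$ is the least number for which Theorem 4.1(a) holds for all games of this type.*

**Remark 6.4** Theorem 6.3 concerns the number of verification functions in the worst case. A particular game may need fewer. We do not claim a lower bound on the memory of strategies which do not come from a lower system.
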